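# The Price of Building a Conditional Probability Tree Online

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy a conditional probability tree loses when each of its $n$ labels must be given a permanent position on arrival. For equally likely labels arriving in random order, we give an algorithm whose tree has logarithmic depth and log loss within $\ln\ln n+O(1)$ of the best logarithmic depth tree chosen in hindsight. The bound holds for every class of node regressors and every data distribution, and its leading term is optimal. More generally, the optimal regret is $\Theta(\ln\ln n+\kappa)$ when the entropy of the arrival order falls short of its maximum by $\kappa$ per label. We also show that any rule which places a label after seeing one example can lose almost all predictive power.

## 1 Introduction

This paper asks whether a label tree can be good if it must be built before its labels are known. A conditional probability tree estimates $P(y\mid x)$ by multiplying the predictions of binary regressors along the path to $y$. Its speed depends on its depth, and its accuracy depends on whether the splits pose problems that the regressors can solve. Beygelzimer, Langford, Lifshits, Sorkin and Strehl [2] showed how to keep the depth logarithmic while inserting labels as they appear. Their analysis does not compare the accuracy of the resulting tree with that of other trees.

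The difficulty is that an early split must also suit labels that arrive later. One could fit a tree to the labels seen so far and route new labels through it, but a rich class of regressors can fit the old labels in ways that are useless for new ones. It would therefore be natural for any guarantee to depend on the complexity of the regressors. We show that no such dependence is needed.

### 1.1 Main Results

Regret is measured in log loss against the best tree of depth $D$. Ignoring $x$ gives loss at most $\ln n$, so regret near $\ln n$ is total failure. In this summary $D=\Theta(\log n)$.

In Section 4 we give an online algorithm with depth $O(\log n)$ and, for equally likely labels, regret at most
$$\ln\ln n+8\kappa+O(1).$$
Here $\kappa$ is the entropy deficiency of the arrival order per label. It is $0$ for a uniformly random order and about $\ln n$ for a fixed one. The algorithm knows neither $n$ nor $\kappa$, and no tree is assumed to fit the data well. For arbitrary label frequencies, with labels arriving in the order of their first appearance in an i.i.d. stream, the regret is at most $2\ln\ln n+O(1)$.

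Section 5 shows that both terms are necessary, already for logistic regressors. Every algorithm has regret at least $(1-o(1))\ln\ln n$ in random order, and at least $\kappa-O(\ln\ln n)$ at deficiency $\kappa$. Thus the price of online construction is $(1+o(1))\ln\ln n$ in random order and $(1-o(1))\ln n$ in adversarial order.

The algorithm looks at the data of a label before placing it. For logistic regressors of polylogarithmic norm, polylogarithmically many examples per label suffice. One example does not: every logarithmic depth rule that places a label on its first example, including the rule of [2], can have regret $\ln n-O(\ln\ln n)$ even in random order.

These results concern the cost of irrevocable decisions, as is usual in competitive analysis. The trees predict with $O(\log n)$ regressor evaluations, but placing a label involves a search over trees, and we do not claim that this search is efficient.

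### 1.2 Prior Work

We know of no earlier guarantee comparing a tree with permanent label positions to the best tree. Choromanska and Langford [4] and Jernite, Choromanska and Sontag [8] prove boosting bounds under a weak learning assumption, for algorithms that reassign labels. Jasinska-Kobus et al. [7] grow a tree online and obtain the model that would have been trained had that same tree been known in advance. Busa-Fekete et al. [3] optimize the computational cost of a tree. Mnih and Teh [11] criticized the reliance of [2] on a single example, and Theorem 11 confirms their concern. The same placement problem arises when new items are given identifiers in generative retrieval [15].

Several of our ideas have precedents. Solving an offline problem on everything seen so far, and following the solution for the newest item, is the method of Kesselheim et al. [10] for random order matching. Rubinstein [12] handles arbitrary downward closed constraints in secretary problems, with the ground set and constraints known in advance. Nonuniform arrival orders are studied in [9]. Controlling selection bias by mutual information is due to Russo and Zou [13], and Lemma 2 is an analogue of the competitive optimality of Shannon codes [5]. Theorem 8 is in the spirit of the lower bound in [1], and Theorem 9 adapts the online coloring adversary of Halldórsson and Szegedy [6].

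### 1.3 Outline

Section 3 proves a fact about trees on a known set of labels. Section 4 uses it to build a tree online. Section 5 contains the lower bounds.

## 2 Problem Setting

Let $P$ be a distribution over $X\times\{1,\dots,n\}$. Write $p_y>0$ for the probability of label $y$ and $P_y$ for the distribution of $x$ given $y$. Let $\mathcal F$ be any class of regressors $X\to[0,1]$ that contains the constants.

A *tree* $T$ on a set of labels assigns them prefix-free binary codewords, and assigns a regressor $f_v\in\mathcal F$ to each proper prefix $v$ of a codeword. Its depth is the length of its longest codeword. The estimate $Q(y\mid x)$ is the product, over proper prefixes $v$ of the codeword of $y$, of $f_v(x)$ if the next bit is $1$ and $1-f_v(x)$ otherwise. Define
$$\ell_T(y)=\mathbf E_{x\sim P_y}\ln\frac1{Q(y\mid x)},\qquad L(T)=\sum_y p_y\,\ell_T(y).$$
Deleting labels from a tree does not change the losses of the others. A node with one child can always use the constant $0$ or $1$, which normalizes $Q$ without increasing any loss. Let $L_D^*$ be the infimum of $L(T)$ over trees of depth at most $D$, where $n\le 2^D$.

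Labels arrive in a random order $Y_1,\dots,Y_n$, and $S_i=\{Y_1,\dots,Y_i\}$. When $y$ arrives, an *online builder* sees $p_y$ and $P_y$ and gives $y$ a codeword, which never changes. Here $P_y$ may be the empirical distribution of the examples that come with $y$. Regressors may be retrained at any time. The *regret* is $\mathbf E\,L-L_D^*$, where $L$ is the infimum of the loss over regressors for the builder's codewords.

The algorithm of [2] is such a builder. When it splits a leaf, the old label goes left, so codewords padded with zeros never change.

The order is independent of the builder's random choices, but need not be uniform. Its *deficiency* is
$$\kappa=\frac{\ln n!-H(Y_1,\dots,Y_n)}{n}.$$
Entropy $H$ and mutual information $I$ are in nats, and $z_+=\max\{z,0\}$.

## 3 Fair Trees Given the Labels

The online algorithm compares itself with an unknown tree one label at a time. For this purpose we need trees that no competitor beats by much on many labels.

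**Definition 1.** *A tree $F$ on a label set $R$ is* fair *if, for every $t\ge0$ and every tree $T$ of depth at most $D$ on a subset of $R$, at most $e^{2-t}|R|$ labels of $T$ satisfy $\ell_F(y)>\ell_T(y)+t$.*

Taking $T$ to be a single leaf with the empty codeword shows that a fair tree has
$$\ell_F(y)\le\ln|R|+2\quad\text{for all }y\in R.\tag{1}$$

**Lemma 2.** *Every nonempty set $R$ of at most $2^D$ labels has a fair tree of depth at most $2D$.*

*Proof.* A *forest* partitions $R$ into blocks and gives each block $B$ a tree $T_B$ of depth at most $D$ and a weight $\pi_B$, with $\sum_B\pi_B\le1$. The loss of $y\in B$ is $\ln(1/\pi_B)+\ell_{T_B}(y)$. Singleton blocks give finite losses, so there is a forest $F$ whose total loss over $R$ is within $1$ of the infimum.

Fix $T$ and $t$. Let $A$ be the set of labels with $\ell_F(y)>\ell_T(y)+t$, and suppose $a=|A|/|R|>0$. Delete $A$ from $F$, multiply the remaining weights by $1-a$, and add a block $A$ of weight $a$ carrying the restriction of $T$. The total loss changes by at most
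$$|A|\Big(\ln\frac1a-t\Big)+(|R|-|A|)\ln\frac1{1-a}\le|A|\Big(\ln\frac1a-t+1\Big),$$
where the second term on the left is absent if $a=1$. The change is also at least $-1\ge-|A|$. Hence $a\le e^{2-t}$.

To make $F$ a tree, name the blocks by $D$-bit strings, and use constant regressors on those bits to reach block $B$ with probability at least $\pi_B$. No loss increases. □

## 4 Online Codeword Assignment

The algorithm keeps many partial trees, called drafts. It completes a random draft to a fair tree on nearly all labels seen so far, and offers the newest label its position in that tree. The completion is chosen without regard to which label is newest. It could still treat that label badly if the draft revealed the order of arrival, but a typical draft is too short to reveal much.

### 4.1 Assignment Algorithm

A *plan* for a label set $R$ is a set of triples
$$\{(y,\ u_F(y),\ \lceil\ell_F(y)\rceil):y\in R\},$$
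where $F$ is a fair tree on $R$ of depth at most $2D$ and $u_F(y)$ is the codeword of $y$ in $F$. Whether a set of triples is a plan depends only on the data of its own labels. We order plans lexicographically using the names of the labels, never their arrival times. A *draft* is a set of triples, initially empty.

Phase $k\ge0$ consists of the times $2^k\le i<2^{k+1}$. For each *level* $j=1,\dots,\lfloor k/2\rfloor$, the phase is cut into $2^j$ *epochs* of length $2^{k-j}$, and each epoch has its own $2^jD$ drafts. A final level $j=\lfloor k/2\rfloor+1$ has one draft for each time in the phase.

Every level $j$ thus has at most $4^jD$ drafts in the phase. The *name* of a draft is $0^k1\,0^j1$ followed by its index in $\lceil\log_2(4^jD)\rceil$ bits. Names are prefix-free, and they have length $O(D)$ because $k\le D$.

---

**Algorithm 1**: Online codeword assignment (regressor class $\mathcal F$, depth $D$)

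---

**foreach** time $i$, with new label $y$ and phase $k$, **do**

1. **foreach** level $j\le k/2$ **do**
   - Pick a draft of the current level $j$ epoch uniformly at random.
   - Let $i_0$ be the number of labels that arrived before this epoch.
   - Among plans for sets $R\subseteq S_i$ with $|R|=i_0$, find the first that contains the draft.
   - If that plan has a triple $(y,u,c)$, level $j$ offers this triple and this draft.
2. The final level offers $(y,\text{empty string},0)$ and the draft reserved for time $i$.
3. Accept an offer minimizing $c+j\ln8$, and add its triple to its draft.
4. Give $y$ the name of that draft followed by $u$.

---

### 4.2 Assignment Analysis

**Theorem 3.** *For every class $\mathcal F$, every distribution $P$ and every arrival order of deficiency $\kappa$, Algorithm 1 assigns prefix-free codewords of length $O(D)$. There are regressors for these codewords such that the resulting tree $A$ satisfies, for every tree $T$ of depth at most $D$ on the $n$ labels,*
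$$\mathbf E\,\frac1n\sum_y\big(\ell_A(y)-\ell_T(y)-\ln D\big)_+\le8\kappa+70.$$
*In particular, for equally likely labels the regret is at most $\ln D+8\kappa+70$.*

*Proof.* We use Claim 4 and Lemma 5 below. The first supplies the tree $A$. It remains to show that a typical label receives a good offer at a low level.

Fix $T$. For a time $i$ and a level $j$ other than the final one, let $W_{ij}$ be the contents of the draft picked in step 1. Let $B_{ij}$ consist of the labels $y\in S_i$ that are either missing from the plan found, or appear in it with $c>\ell_T(y)+3+j\ln2$. At most $i-i_0\le2^{-j}i$ labels are missing. By fairness, at most $2^{-j}i$ are of the second kind. Therefore
$$|B_{ij}|\le2^{1-j}\,i.\tag{2}$$

Let $J_i$ be the first level with $Y_i\notin B_{ij}$, or the final level if there is none. The offer at level $J_i$ has $c+J_i\ln8\le\ell_T(Y_i)+3+J_i\ln16$, and the accepted offer is no worse. By Claim 4,
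$$\big(\ell_A(Y_i)-\ell_T(Y_i)-\ln D\big)_+\le\ln\frac{4n}{i}+3+J_i\ln16.\tag{3}$$

To bound $J_i$, reveal the order backwards. Put $G_i=(Y_{i+1},\dots,Y_n)$, which determines $S_i$, and let
$$\mu_i(y)=\Pr[Y_i=y\mid G_i],\qquad Z_i=i\,\mu_i(Y_i).$$
The chain rule for entropy gives $\sum_i\mathbf E\ln Z_i=\kappa n$. Since $z\ln(1/z)\le1/e$, the negative part of $\ln Z_i$ has expectation at most $1/e$. Hence
$$\frac1n\sum_i\mathbf E(\ln Z_i)_+\le\kappa+\frac1e.\tag{4}$$

Let $E_{ij}$ be the event that $Y_i\in B_{ij}$ and $Z_i\le2^{j/2}$. The set $B_{ij}$ is a function of $(W_{ij},G_i)$, because the plan depends only on the draft and the unordered set $S_i$. Consider the distribution in which $Y_i$ and $W_{ij}$ keep their conditional distributions given $G_i$ but are conditionally independent. Under it, (2) shows that $E_{ij}$ has probability at most $2^{1-j}i\cdot2^{j/2}/i=2^{1-j/2}$.

The relative entropy of the true distribution with respect to this one is $I(Y_i;W_{ij}\mid G_i)$. Apply the variational inequality $\mathbf E_\nu\phi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbf E_{\nu'}e^\phi$ to the indicator of $E_{ij}$. This gives
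$$\Pr[E_{ij}]\le I(Y_i;W_{ij}\mid G_i)+(e-1)\,2^{1-j/2}.\tag{5}$$

At most $2(\log_2Z_i)_+$ levels have $2^{j/2}<Z_i$, so
$$J_i\le1+2(\log_2Z_i)_++\sum_j\mathbf 1[E_{ij}].$$
Using (4), (5) and Lemma 5,
$$\frac1n\sum_i\mathbf EJ_i\le1+\frac{2(\kappa+1/e)}{\ln2}+12+\frac{2(e-1)}{\sqrt2-1}\le23+\frac{2\kappa}{\ln2}.$$
Finally, $\frac1n\sum_i\ln(n/i)\le1$. The average of (3) is therefore at most $\ln4+4+23\ln16+8\kappa\le70+8\kappa$ in expectation. □

The following claim says that the algorithm never gets stuck and that accepted offers are honored.

**Claim 4.** *The plan in step 1 always exists, and the codewords are prefix-free. There are regressors for them such that a label accepted at time $i$ and level $j$ with triple $(y,u,c)$ has*
$$\ell_A(y)\le\ln\frac{4n}{i}+\ln D+j\ln8+c.$$

*Proof.* An empty draft is contained in a plan for $S_{i_0}$, by Lemma 2. When a triple is added to a draft, the plan that supplied it contains the enlarged draft. That plan remains eligible for the rest of the epoch, since $S_i$ only grows.

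Consequently each nonempty draft outside the final level is contained in the plan of a single fair tree. Its strings are prefix-free, and we use the regressors of that tree below the draft's name. These contribute at most $c$ to the loss of $y$. A draft of the final level is a single leaf and contributes nothing.

Give each draft of phase $k$ and level $j$ the weight $2^k/(2n\,8^jD)$. The weights sum to at most $\sum_{2^k\le n}\frac{2^k}{2n}\sum_j2^{-j}\le1$. Constant regressors on the names can therefore reach each draft with at least its weight. Since $2^k>i/2$, the bound follows. □

The main step is the next lemma. It replaces the uniform convergence argument that would otherwise bring in the complexity of $\mathcal F$.

**Lemma 5.** *For each $j$, summing over the times at which $j$ is a level other than the final one,*
$$\sum_iI(Y_i;W_{ij}\mid G_i)\le12\,n\,2^{-j}.$$

*Proof.* Fix a level $j$ epoch in phase $k$, and let $K=2^jD$ be its number of drafts. Let $W^a$ be the final list of triples in draft $a$, each stamped with the time at which it was added.

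An entry can be written with $D$ bits for the time, $D$ for the label, $2D+1$ for the string, and $D+2$ for the rounded loss, by (1). Precede each entry by a $1$ and end the list with a $0$. This is a prefix-free encoding with $5D+4$ bits per entry. Since $D\ge k\ge2$,
$$H(W^a)\le5D\,\mathbf E|W^a|+1.$$

The index picked at time $i$ is uniform, and independent of the order and of all earlier choices. The contents of draft $a$ just before time $i$ are a function of $W^a$. Hence
$$I(Y_i;W_{ij}\mid G_i)\le\frac1K\sum_aI(Y_i;W^a\mid G_i).$$
For each $a$, the chain rule gives
$$\sum_{i=1}^nI(Y_i;W^a\mid G_i)=I(Y_1,\dots,Y_n;W^a)\le H(W^a).$$
The drafts of the epoch hold at most $2^{k-j}$ entries in total. The epoch thus contributes at most $5D\,2^{k-j}/K+1\le6\cdot2^{k-2j}$, using $2j\le k$. There are $2^j$ epochs in the phase, and $\sum_{2^k\le n}2^k<2n$. □

### 4.3 Unequal Frequencies and Finite Samples

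Theorem 3 bounds the positive part of each label's excess loss, so it tolerates reweighting.

**Corollary 6.** *Let the frequencies $p_y$ be arbitrary. Suppose the labels arrive in uniformly random order, or in order of first appearance in an i.i.d. stream from $P$. Then a builder of depth $O(D)$ has regret at most $\ln D+\ln\ln n+O(1)$.*

*Proof.* Put $y$ in group $g=\lfloor\log_2(1/p_y)\rfloor$, and run Algorithm 1 separately on each group. Give each group a $D$-bit prefix when it first appears, and use constants to reach it with probability equal to its total frequency $q_g$.

The prefixes cost $H(q)$. The group index is a nonnegative integer with mean at most $\log_2n$, so comparison with a geometric distribution gives $H(q)\le\ln(1+\log_2n)+1$.

Within a group of $n_g$ labels, the next label to appear takes any given value with at most twice the uniform probability. The deficiency within the group is therefore at most $\ln2$. Also $p_y\le2q_g/n_g$. By Theorem 3, the regret is at most $H(q)+\ln D+2(8\ln2+70)$. □

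Now suppose $\|x\|\le1$, in any dimension, and let $\sigma(z)=1/(1+e^{-z})$. Let $\mathcal F_B$ consist of the constants and the regressors $\sigma(\beta+w\cdot x)$ with $|\beta|,\|w\|\le B$.

**Corollary 7.** *For $\mathcal F=\mathcal F_B$, suppose each label arrives with $m$ independent samples from $P_y$ in place of $P_y$ itself, drawn independently of the order. The regret bounds of Theorem 3 and Corollary 6 increase by at most $8DB/\sqrt m$.*

*Proof.* Run the builder on the empirical distributions. A fixed comparator has unbiased empirical loss. For each label, the Rademacher bound for $1$-Lipschitz losses of linear predictors [14, Chapter 26] shows that the largest excess of true over empirical loss, across regressors in $\mathcal F_B$ and both directions, has expectation at most $4B/\sqrt m$. Each path in the builder's tree has at most $2D$ nonconstant regressors. □

## 5 Lower Bounds

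Throughout this section $n$ is a sufficiently large power of $2$, labels are equally likely, and $D=4\log_2n$. We draw $P$ at random and bound the average regret, so some fixed $P$ attains the bound. Regret is never below $-\ln n$, so events of probability $O(1/n)$ can be ignored. We identify a node with the set of labels below it. At any time there are fewer than $2n$ distinct nonempty nodes.

### 5.1 The Cost of the Arrival Order

The two theorems here use the class of all logistic regressors and constants, in a dimension that is superpolynomial in $n$. They allow the builder unlimited depth and computation.

Each label $y$ is given a subset $V_y$ of a finite set $\Theta$. For a set $S$ of labels, let $C(S)=\bigcap_{y\in S}V_y$, with $C(\emptyset)=\Theta$. Call $S$ *coherent* if $|S|=1$ or $C(S)\ne\emptyset$. Lemma 10 constructs $P_y$ from $y$ and $V_y$ so that, up to an additive $1$, a tree can profit from $x$ only inside coherent nodes.

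**Theorem 8.** *For every builder there is a distribution on which, in uniformly random order, its regret is at least $\ln\ln n-\ln\ln\ln n-O(1)$.*

*Proof.* Let $\lambda=\lceil\ln n\rceil$, $s=\lambda^2$, $\delta=\lambda/n$ and $|\Theta|=3ns^s$. Put each $\theta$ in each $V_y$ independently with probability $\delta$.

We first find large coherent sets in hindsight. Fix a set of $r=\lceil n/\lambda\rceil$ labels. A given $\theta$ belongs to $V_y$ for exactly $s$ of them with probability
$$\binom rs\delta^s(1-\delta)^{r-s}\ge s^{-s}/3.$$
The probability that no $\theta$ does so is at most $e^{-n}$. A union bound over at most $2^n$ sets shows that, with high probability, every $r$ labels contain a coherent set of size $s$. Removing such sets greedily leaves fewer than $r$ singletons. By Lemma 10,
$$L_D^*\le\ln n-(1-r/n)\ln s=\ln n-2\ln\lambda+o(1).$$

Next we show that the builder's coherent nodes are small. A binomial variable is at least $u$ with probability at most $2^{-u}$ whenever $u$ is at least six times its mean. The sets $V_y$ of future labels are independent of the current tree. Union bounds therefore show that, except with probability $O(\lambda n^22^{-6\lambda})$, both of the following hold at all times.

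- If $S$ is a current node or is empty, and $y$ is the next label, then $|C(S)\cap V_y|\le6\max\{\delta|C(S)|,\lambda\}$.
- If $S$ is a current node with $|C(S)|\le6\lambda$, then each $\theta\in C(S)$ belongs to $V_y$ for at most $6\lambda$ later labels.

Follow a coherent node of the final tree as its labels arrive. By the first property, $|C(S)|\le6\lambda$ once it has
$$t=\left\lceil\frac{\ln|\Theta|}{\ln(1/(6\delta))}\right\rceil=O(\lambda\ln\lambda)$$
labels. By the second, it receives at most $6\lambda$ more. Lemma 10 now gives loss at least $\ln n-\ln\lambda-\ln\ln\lambda-O(1)$. □

**Theorem 9.** *For every $\kappa\in[0,\ln n]$ and every builder, there are a distribution and an arrival order of deficiency at most $\kappa$ for which the regret is at least $\kappa-3\ln\ln n-O(1)$.*

*Proof.* Let $b$ be the largest power of $2$ not exceeding $e^\kappa$. Split the labels into $n/b$ families of size $b$. Each family arrives in a fixed internal order, and the families are interleaved uniformly at random. The deficiency is $\ln(b!)/b\le\kappa$. Condition on the interleaving.

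Let $r=3\log_2n$ and $q=2r^2$. Independently for each label $y$, draw a uniformly random list $A_y$ of $q/2$ colors out of $q$, and a color $\chi(y)$ uniformly from $A_y$. Let $\Theta$ consist of all subsets of single families. Put $\theta\in V_y$ when $y\in\theta$ and every earlier member of $\theta$ has its color in $A_y$. Given $A_y$ and everything earlier, the position assigned to $y$ is independent of $\chi(y)$.

The labels of one color in one family are coherent, so $L_D^*\le\ln(qn/b)$. Conversely, in any coherent set, each label's list contains the colors of all earlier members.

A new list contains $r$ specified colors with probability at most $2^{-r}$. Except with probability $2/n$, it follows that at all times a current node whose colors all lie in the next label's list has fewer than $r$ colors. Call this the good event.

Just after $y$ is placed, consider the largest node containing $y$ whose other labels all have colors in $A_y$. Call $y$ *lucky* if those other labels have fewer than $r$ colors and $\chi(y)$ is one of them. This has probability at most $2r/q=1/r$.

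On the good event, a coherent node of the final tree has at most $r$ colors, and each member that repeats the color of an earlier member is lucky. A coherent node of size at least $2r$ is therefore at least half lucky. The expected fraction of labels in such nodes is at most $2/r+2/n$. By Lemma 10, the expected loss is at least
$$\ln n-\ln(2r)-\Big(\frac2r+\frac2n\Big)\ln n-1.$$
The regret is thus at least $\ln b-\ln q-\ln(2r)-O(1)=\kappa-3\ln\ln n-O(1)$. □

Theorems 3, 8 and 9 together show that the optimal regret over orders of deficiency at most $\kappa$ is $\Theta(\ln\ln n+\kappa)$. We still owe the construction of the distributions.

**Lemma 10.** *There are distributions $P_y$ on $\mathbb R^{\Theta\times\{1,\dots,n\}}$, each determined by $y$ and $V_y$, with the following properties for logistic regressors.*

1. *For any partition of the labels into coherent sets, with $S(y)$ the part containing $y$,*
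$$L_D^*\le\frac1n\sum_y\ln\frac n{|S(y)|}.$$
2. *For any tree $T$, with $S(y)$ the largest coherent node containing $y$,*
$$L(T)\ge\frac1n\sum_y\ln\frac n{|S(y)|}-1.$$

*Proof.* Let $\Lambda=(5n^2+2)|\Theta|$. Under $P_y$, set $x_{\theta,z}=\mathbf 1[z=y]$ for $\theta\in V_y$. For $\theta\notin V_y$, let the coordinates $x_{\theta,z}$ be independent and uniform in $\{-\Lambda,\Lambda\}$.

For the first property, use constants to select each part with probability proportional to its size, and then a balanced tree within the part. If $\theta\in C(S)$, large weights on the coordinates $(\theta,z)$ realize any split within $S$ with arbitrarily small loss.

For the second, let $v$ be an incoherent node with two children. Let $a$ be the fraction of its labels on the right, and let $h$ be the binary entropy function. We claim that the losses incurred at $v$ by its labels sum to at least $|v|(h(a)-1/n)$.

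This is immediate for a constant regressor, or if the sum exceeds $n$. Otherwise write the regressor as $\sigma(\beta+w\cdot x)$, and put $\rho=|\Theta|\,\|w\|_\infty$. Every label has $|\mathbf E\,w\cdot x|\le\rho$. A label on the side opposed by $\beta$ has loss at least $|\beta|-\rho$, so $|\beta|\le n+\rho$.

Since $v$ is incoherent, the coordinate of largest absolute weight is random for some label of $v$. For that label, the random part of $w\cdot x$ points the wrong way by at least $\Lambda\|w\|_\infty$ with probability at least $1/4$. Thus
$$n\ge\tfrac14\big((5n^2+2)\rho-|\beta|-\rho\big),$$
which gives $\rho\le1/n$. The logistic loss is convex and $1$-Lipschitz, so each label's loss is at least its loss under the constant $\sigma(\beta)$, minus $1/n$. This proves the claim.

By the chain rule, the sum of $|v|h(a)$ over incoherent nodes is $\sum_y\ln(n/|S(y)|)$. Each label has fewer than $n$ ancestors with two children, and the second property follows. □

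### 5.2 The Cost of Using One Example

Corollary 7 uses $(DB)^2$ examples per label to keep the additional regret constant. The last theorem shows that a single example is not enough, even in polylogarithmic dimension.

**Theorem 11.** *Let $\Delta=O(\log n)$. There are a dimension and a norm bound $B$, both polylogarithmic in $n$, such that the following holds for $\mathcal F_B$ in uniformly random order. Every builder of depth at most $\Delta$ that places each label after seeing one sample from it has regret at least $\ln n-O(\ln\ln n)$ on some distribution. This holds even if the builder knows $P_y$ exactly for all earlier labels.*

*Proof.* Let $d=3\log_2n$, $q=3d^3\Delta^2$ and $B=\sqrt{qd}\,\ln d$. An observation consists of $q$ blocks of $d$ coordinates, each equal to $\pm1/\sqrt{qd}$. Each label independently draws a uniform color $\chi(y)\in\{1,\dots,q\}$ and a uniform signature of $d$ signs. Under $P_y$, block $\chi(y)$ carries the signature and all other signs are fresh and uniform.

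Except with probability $1/n$, the signatures are distinct. A tree can then select the color using constants, and read the signature one coordinate at a time with weight $B$. Its depth is at most $D$, and its loss is at most $\ln q+d\ln(1+1/d)=O(\ln\ln n)$.

The first sample of a label is uniform on the cube whatever its color. Thus $\chi(y)$ is uniform given the past and the codeword of $y$. For a fixed prefix $v$ and color $c$, let $v_c$ be the labels of color $c$ below $v$. The process $\exp(|v_c|-2|v|/q)$ is a supermartingale as labels arrive. Put $u=\Delta+1+\ln(qn)$. By Markov's inequality and a union bound, except with probability $1/n$ the final tree has
$$|v_c|\le2|v|/q+u\quad\text{for all }v\text{ and }c.$$

Consider a node with $|v|\ge uq$, so that every $|v_c|\le3|v|/q$. Let $b_y\in\{0,1\}$ be the side taken by $y$, let $a$ be the average of these bits, and let $m_y$ be the mean of $P_y$. The vector $m_y$ has norm $q^{-1/2}$ and is supported on block $\chi(y)$. Therefore
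$$\Big\|\sum_{y\in v}(b_y-a)m_y\Big\|^2\le\frac1q\sum_c|v_c|^2\le\frac{3|v|^2}{q^2}.$$
The loss of a logit $z$ is $\ln(1+e^z)-b_yz\ge h(a)-(b_y-a)z$. The losses at $v$ thus sum to at least
$$|v|\,h(a)-B\sqrt3\,|v|/q\ge|v|\big(h(a)-1/\Delta\big).$$
The same bound holds for constant regressors. Summing over nodes with at least $uq$ labels and applying the chain rule gives average loss at least $\ln(n/(uq))-1=\ln n-O(\ln\ln n)$. □
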